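\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\op}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\enorm}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the two-grid estimate for linear systems arising in
interior point methods for box-constrained optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dr\u{a}g\u{a}nescu and Petra on two-grid
preconditioning of the operator $\op{D}_\lambda+\op{K}^*\op{K}$, where $\op{D}_\lambda$
is multiplication by a positive weight $\lambda\in W^2_\infty$. The discretization uses
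linear elements with mass lumping on uniformly refined triangulations of a polygon. We
assume that $\op{K}$ and $\op{K}^*$ map $L^2$ into $H^2\cap H_0^1$, and that $\op{K}$ is
discretized with second order accuracy. After diagonal scaling, the spectral distance
between the preconditioner and the exact inverse is then at most
$Ch^p\norm{\lambda^{-1/2}}_{W^2_\infty}$, whenever this quantity is small enough. Here
$p=2$ on locally symmetric meshes and $p=1$ in general, and the constants are independent
of $h$, of $\lambda$, and of the regularization parameter. The argument rests on one
cubature estimate, which shows that nodal collocation almost commutes with taking
adjoints. The assumption on $\op{K}^*$ is used, but not listed, in the original work; an
example shows that it cannot be omitted.
\end{abstract}

\section{Introduction}
This note is concerned with the linear systems generated by interior point methods for the
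optimal control problem
\begin{equation}\label{eq:problem}
\text{minimize}\ \ \frac12\norm{\op{K}u-f}^2+\frac{\beta}{2}\norm{u}^2
\quad\text{subject to}\quad \underline{u}\le u\le\overline{u},
\end{equation}
in which $\beta>0$, $\Omega\subset\mathbb{R}^2$ is a bounded polygonal domain, and
$\op{K}$ is a compact operator on $L^2(\Omega)$. Two typical choices of $\op{K}$ are the
inverse of the Dirichlet Laplacian and the solution operator of a parabolic equation at a
fixed time. When~\eqref{eq:problem} is discretized with linear elements and a lumped inner
product, every Newton step calls for inverting a discrete form of
$\op{D}_\lambda+\op{K}^*\op{K}$, with a weight $\lambda\ge\beta$ that changes from step to
step. Dr\u{a}g\u{a}nescu and Petra~\cite{DP} rescale this system to an operator $\op{G}_h$
and construct a two-grid approximation $\op{S}_h$ of its inverse. Their main
result~\cite[Theorem~4.9]{DP} is the bound on the spectral distance
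\begin{equation}\label{eq:intro}
d_\sigma(\op{G}_h^{-1},\op{S}_h)\le Ch^p\norm{\lambda^{-\frac12}}_{W^2_\infty(\Omega)}
\end{equation}
for a smoothing operator $\op{K}$ and a sufficiently small right-hand side, with $p=2$ on
locally symmetric meshes and $p=1$ otherwise.

For constant $\lambda$, preconditioners of this kind go back to Rieder~\cite{R} and to
Hanke and Vogel~\cite{HV}. They were analyzed by Dr\u{a}g\u{a}nescu and Dupont~\cite{DD},
who also introduced the spectral distance. Barker and
Dr\u{a}g\u{a}nescu~\cite[Lemma~1]{BD} later gave a brief argument that reduces the analysis
to comparing the fine and coarse discretizations of $\op{K}$, and Antil,
Dr\u{a}g\u{a}nescu and Green~\cite[Lemma~3.1]{ADG} carried out this comparison through a
three-term splitting. We borrow both ideas. However, these two works use a constant weight
and the exact $L^2$-inner product, so they do not meet the difficulties particular
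to~\eqref{eq:intro}: the weight varies, each grid has its own inner product, and $\op{S}_h$
is not symmetric. The only proof of~\eqref{eq:intro} known to us is the one in~\cite{DP}.
It passes through seven lemmas and propositions, which treat separately the lumping error,
a restriction operator, and the discrete multiplication by $\lambda^{-1/2}$ in $L^2$ and in
a negative norm, and it imports the estimate for the restriction operator from~\cite{DD}.

Our proof replaces these estimates by a single one, for the error of the vertex cubature.
The point is to compare discrete operators with the \emph{nodal collocations} of their
continuous counterparts. Collocation commutes exactly with multiplication from the left by
a function, and the cubature estimate says that it commutes with adjoints up to $O(h^p)$.
Thus the weight can be inserted by taking an adjoint, multiplying, and taking the adjoint
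again. Both $\op{G}_h$ and $\op{S}_h^{-1}$ are the identity plus a product of two factors;
we compare the factors one at a time and finish with an elementary perturbation bound.
Restriction operators, negative norms, inverse inequalities, and $H^1$-error estimates for
the discretization of $\op{K}$ are not needed. The cancellation behind the cubature
estimate is not new: it is used in~\cite[Lemma~4.7]{DP}, and mesh symmetry plays a similar
role in the analysis of mass lumping by Chatzipantelidis, Lazarov and
Thom\'ee~\cite{CLT1}.

Two aspects of the statement call for comment. First, we require $\op{K}^*$, as well as
$\op{K}$, to map $L^2$ into $H^2\cap H^1_0$. This is absent from the printed hypotheses
of~\cite{DP}, but it is equivalent to the negative-norm bound of~\cite[Lemma~4.4(b)]{DP} on
which the proof there depends, and without it the theorem is false
(Appendix~\ref{sec:example}). The $H^2$-bound on $\op{K}^*$ is listed explicitly in the
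companion paper~\cite[Condition~2.1]{D}. Second, the constants in~\eqref{eq:intro} are
asserted in~\cite{DP} to be independent of $\lambda$. The proof there estimates the norm of
$\op{G}_h-\op{S}_h^{-1}$, which is quadratic in $\lambda^{-1/2}$, so its constants do involve
a lower bound for $\lambda$; in~\cite[(1.7)]{D} the result is quoted with an extra factor
$\beta^{-1}$. We obtain~\eqref{eq:intro} with no dependence on such a bound.

Section~\ref{sec:notation} fixes the discrete setting. The complete proof is in
Section~\ref{sec:twogrid}, which ends with the main result, Theorem~\ref{th:main}.
Section~\ref{sec:variants} records three variants that follow from the same argument,
among them the exponent $p=3/2$ without any symmetry assumption.

\section{Notation and discrete setting}\label{sec:notation}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of
$L^2(\Omega)$, and we set $\op{X}=H^2(\Omega)\cap H^1_0(\Omega)$. Operator norms are denoted
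like the vector norms that induce them. Starting from a triangulation $\op{T}_{h_0}$ of
$\Omega$, the meshes $\op{T}_h$, $h=h_j=2^{-j}h_0$, are obtained by repeatedly dividing
every triangle into four congruent ones. Let $\op{V}_h\subset H_0^1(\Omega)$ be the space of
continuous piecewise linear functions on $\op{T}_h$, and $\pi_h$ the orthogonal projection
of $L^2(\Omega)$ onto it. To each interior vertex $P_i$ of $\op{T}_h$ we associate the nodal
basis function $\varphi_i$, the patch $S_i=\operatorname{supp}\varphi_i$, and the weight
$w_i=\int\varphi_i=\operatorname{area}(S_i)/3$. The nodal interpolant and the lumped inner
product are
\[
\op{I}_hz=\sum_i z(P_i)\varphi_i,\qquad
\ip{z}{v}_h=\sum_i w_i\,z(P_i)v(P_i),\qquad \enorm{v}_h=\ip{v}{v}_h^{1/2}.
\]
These formulas apply to all continuous functions, and
$\ip{\op{I}_hz}{v}_h=\ip{z}{v}_h$. For an operator on $L^2(\Omega)$ a star denotes the
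$L^2$-adjoint; for an operator on $\op{V}_h$ it denotes the adjoint with respect to
$\ip{\cdot}{\cdot}_h$.

We take three standard facts from finite element theory~\cite{BS}. The first two are
\begin{equation}\label{eq:standard}
\norm{v}\le\enorm{v}_h\le2\norm{v}\quad(v\in\op{V}_h),\qquad
\norm{z-\op{I}_hz}\le Ch^2\norm{z}_{H^2(\Omega)}\quad(z\in\op{X}).
\end{equation}
The third is the Bramble--Hilbert lemma~\cite[\S4.3]{BS}: if $S\subset\mathbb{R}^2$ has
diameter at most $c_1h$ and is star-shaped with respect to a disc of radius $c_2h$, then
for every $z\in H^2(S)$ there is an affine function $q$ with
\begin{equation}\label{eq:BH}
\norm{z-q}_{L^\infty(S)}+|z-q|_{H^1(S)}\le C(c_1,c_2)\,h\,|z|_{H^2(S)}.
\end{equation}
Every triangle of $\op{T}_h$ is similar, with ratio $h/h_0$, to one of $\op{T}_{h_0}$.
Hence~\eqref{eq:BH} holds uniformly on the patches $S_i$, and $w_i$ is comparable to $h^2$.

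A patch $S_i$ is \emph{symmetric} if it is invariant under $x\mapsto2P_i-x$. In that case
$\varphi_i$ is invariant too, since it decreases linearly from $1$ to $0$ on each segment
from $P_i$ to $\partial S_i$. The meshes are \emph{locally symmetric} if all their patches
are symmetric. We put $p=2$ for locally symmetric meshes and $p=1$ otherwise.

If an operator $\op{M}$ and its adjoint both map $L^2(\Omega)$ boundedly into $\op{X}$, we
call $\op{M}$ \emph{smoothing} and let
\[
\nu(\op{M})=\nu(\op{M}^*)=\sup_{\norm{u}=1}
\left(\norm{\op{M}u}_{H^2(\Omega)}+\norm{\op{M}^*u}_{H^2(\Omega)}\right).
\]
The operator $\op{K}$ and its discretizations $\op{K}_h:\op{V}_h\to\op{V}_h$ are subject to
the following hypothesis.

\begin{condition}\label{cond}
There is a constant $C(\op{K})$ such that
\begin{itemize}
\item[\textbf{[a]}] $\op{K}$ is smoothing, with $\nu(\op{K})\le C(\op{K})$;
\item[\textbf{[b]}] $\norm{\op{K}v-\op{K}_hv}\le C(\op{K})h^2\norm{v}$ for all $h$ and all
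$v\in\op{V}_h$.
\end{itemize}
\end{condition}

Apart from the requirement on $\op{K}^*$, which adds nothing when $\op{K}$ is self-adjoint,
this follows from~\cite[Condition~2.1]{DP}. Indeed, the $H^1$-error bound assumed there
forces $\op{K}u\in H^1_0(\Omega)$, because $\bigcup_h\op{V}_h$ is dense in $L^2(\Omega)$.
From now on we assume Condition~\ref{cond}, and $C$ denotes constants that depend only on
$\Omega$, $\op{T}_{h_0}$, and $C(\op{K})$.

\section{The two-grid preconditioner}\label{sec:twogrid}

\subsection{Construction}
We recall the definitions of~\cite[\S4]{DP}. Let $\lambda\in W^2_\infty(\Omega)$ satisfy
$\inf\lambda>0$; in the application $\lambda$ interpolates the diagonal term supplied by
the interior point method. Set
\[
a=\lambda^{-\frac12},\qquad \alpha=\norm{a}_{W^2_\infty(\Omega)},\qquad
\op{D}_au=au,\qquad \op{D}^h_av=\op{I}_h(av)\quad(v\in\op{V}_h).
\]
Multiplying $\op{D}^h_\lambda+\op{K}_h^*\op{K}_h$ on both sides by $\op{D}_a^h$ gives
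\[
\op{G}_h=I+\op{L}_h^*\op{L}_h,\qquad\text{where}\quad\op{L}_h=\op{K}_h\op{D}^h_a .
\]
The coarse operator $\op{G}_{2h}$ is formed in the same way from the values of $\lambda$ at
the coarse nodes. For $h\le h_0/2$ and $\pi=\pi_{2h}$, the preconditioner and its inverse
are the operators on $\op{V}_h$ given by
\[
\op{S}_h=(I-\pi)+\op{G}_{2h}^{-1}\pi,\qquad
\op{N}_h=\op{S}_h^{-1}=(I-\pi)+\op{G}_{2h}\pi .
\]
Since $\pi$ is the identity on $\op{V}_{2h}$, we may write
\begin{equation}\label{eq:N}
\op{N}_h=I+(\op{L}_{2h}^*\pi)(\op{L}_{2h}\pi).
\end{equation}

If $A$ and $B$ are operators with positive definite symmetric parts on a real,
finite-dimensional Hilbert space, their \emph{spectral distance}~\cite{DD} is
\[
d_\sigma(A,B)=d_\sigma(B,A)=\sup_{w\ne0}\left|\ln\frac{(Aw,w)}{(Bw,w)}\right|,
\]
where $w$ ranges over the complexified space and $\ln$ is the principal branch. On
$\op{V}_h$ we use the inner product $\ip{\cdot}{\cdot}_h$, in which $\op{G}_h$ is symmetric;
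the $L^2$-inner product is considered in Section~\ref{sec:variants}.

\subsection{Analysis}
We begin with the cubature error $E_h(z,v)=\ip{z}{v}-\ip{z}{v}_h$. Let $\Omega_h$ be the
union of the patches that are not symmetric.

\begin{lemma}\label{lma:cubature}
For all $z\in H^2(\Omega)$ and $v\in\op{V}_h$,
\[
|E_h(z,v)|\le C\left(h^2|z|_{H^2(\Omega)}+h\,|z|_{H^1(\Omega_h)}\right)\enorm{v}_h
\le Ch^p\norm{z}_{H^2(\Omega)}\enorm{v}_h .
\]
\end{lemma}

\begin{proof}
Expanding $v$ in the nodal basis gives
\[
E_h(z,v)=\sum_iv(P_i)\,e_i(z),\qquad e_i(z)=\int_{S_i}\varphi_i\,(z-z(P_i)).
\]
Let $q$ be the affine function of~\eqref{eq:BH} on $S_i$. Then
\[
|e_i(z-q)|\le2w_i\norm{z-q}_{L^\infty(S_i)}\le Ch^3|z|_{H^2(S_i)},\qquad
e_i(q)=\nabla q\cdot\int_{S_i}\varphi_i(x)(x-P_i)\,dx .
\]
If $S_i$ is symmetric, the last integrand is odd about $P_i$, and $e_i(q)=0$. Otherwise
\[
|e_i(q)|\le Ch^3|\nabla q|\le Ch^2|q|_{H^1(S_i)}
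\le Ch^2|z|_{H^1(S_i)}+Ch^3|z|_{H^2(S_i)} .
\]
The lemma now follows from the Cauchy--Schwarz inequality, because
$\sum_ih^2v(P_i)^2\le C\enorm{v}_h^2$ and no triangle belongs to more than three patches.
\end{proof}

The \emph{collocation} of a smoothing operator $\op{M}$ is the operator
$[\op{M}]_h=\op{I}_h\op{M}|_{\op{V}_h}$ on $\op{V}_h$.

\begin{lemma}\label{lma:adjoint}
If $\op{M}$ is smoothing, then
$\enorm{[\op{M}]_h^*-[\op{M}^*]_h}_h\le Ch^p\nu(\op{M})$.
\end{lemma}

\begin{proof}
For $u,v\in\op{V}_h$ we have $\ip{\op{M}u}{v}=\ip{\op{M}^*v}{u}$, and therefore
\[
\ip{u}{([\op{M}]_h^*-[\op{M}^*]_h)v}_h=\ip{\op{M}u}{v}_h-\ip{\op{M}^*v}{u}_h
=E_h(\op{M}^*v,u)-E_h(\op{M}u,v).
\]
Apply Lemma~\ref{lma:cubature} to the two terms on the right.
\end{proof}

We can now compare the two factors in~\eqref{eq:N} with those of $\op{G}_h-I$.

\begin{proposition}\label{prop:factors}
We have
$\enorm{\op{L}_h-\op{L}_{2h}\pi}_h+\enorm{\op{L}_h^*-\op{L}_{2h}^*\pi}_h\le Ch^p\alpha$.
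\end{proposition}

\begin{proof}
Let $\op{L}=\op{K}\op{D}_a$, so that $\op{L}^*=\op{D}_a\op{K}^*$. Multiplication by $a$ has
norm at most $C\alpha$ on both $L^2(\Omega)$ and $\op{X}$. Hence $\op{L}$ is smoothing and
$\nu(\op{L})\le C\alpha$.

For operators on $\op{V}_h$, let $A\approx B$ stand for $\enorm{A-B}_h\le Ch^p\alpha$; this
relation is preserved by taking adjoints. The operator $\op{D}_a^h$ is diagonal in the
nodal basis, so it is self-adjoint and $\enorm{\op{D}_a^h}_h\le\norm{a}_{L^\infty}\le\alpha$.
Condition~\ref{cond} and~\eqref{eq:standard} give
$\enorm{\op{K}_h-[\op{K}]_h}_h\le Ch^2$. Using this bound, then Lemma~\ref{lma:adjoint} for
$\op{K}$, and then the identity $\op{D}^h_a\op{I}_h=\op{I}_h\op{D}_a$, we find
\[
\op{L}_h^*=\op{D}^h_a\op{K}_h^*\approx\op{D}^h_a[\op{K}]_h^*
\approx\op{D}^h_a[\op{K}^*]_h=[\op{L}^*]_h .
\]
Taking adjoints and applying Lemma~\ref{lma:adjoint} to $\op{L}^*$ yields
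\[
\op{L}_h\approx[\op{L}^*]_h^*\approx[\op{L}]_h .
\]
Let $(\op{M},\op{M}_h)$ be either $(\op{L},\op{L}_h)$ or $(\op{L}^*,\op{L}_h^*)$.
By~\eqref{eq:standard}, the last two displays show that on every level
\begin{equation}\label{eq:onelevel}
\norm{\op{M}_hv-\op{M}v}\le Ch^p\alpha\norm{v},\qquad v\in\op{V}_h .
\end{equation}
Moreover, $\norm{\op{M}(I-\pi)}=\norm{(I-\pi)\op{M}^*}\le Ch^2\alpha$, since
$\norm{z-\pi z}\le\norm{z-\op{I}_{2h}z}$ for $z\in\op{X}$. Thus each of the three terms in
\[
\op{M}_hv-\op{M}_{2h}\pi v=(\op{M}_h-\op{M})v+\op{M}(I-\pi)v+(\op{M}-\op{M}_{2h})\pi v
\]
has norm at most $Ch^p\alpha\norm{v}$, and the norm equivalence in~\eqref{eq:standard}
completes the proof.
\end{proof}

The remaining step is linear algebra. Its conclusion does not involve the norm of $M$,
and this is what makes the final bound linear in $\alpha$.

\begin{lemma}\label{lma:algebra}
Let $M,A,B$ be operators on a real, finite-dimensional Hilbert space with
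$\norm{A-M}\le\varepsilon$ and $\norm{B-M^*}\le\varepsilon$, where $\varepsilon\le1/5$. Set
$G=I+M^*M$ and $N=I+BA$. Then $N$ is invertible, $N^{-1}$ has positive definite symmetric
part, and $d_\sigma(G^{-1},N^{-1})\le3\varepsilon$.
\end{lemma}

\begin{proof}
We work in the complexified space and let $r=\varepsilon+\varepsilon^2\le6/25$. From
\[
N-G=(B-M^*)M+M^*(A-M)+(B-M^*)(A-M)
\]
and $\norm{G^{1/2}x}^2=\norm{x}^2+\norm{Mx}^2$ we obtain
\[
|((N-G)x,y)|\le\varepsilon\left(\norm{Mx}\norm{y}+\norm{x}\norm{My}\right)
+\varepsilon^2\norm{x}\norm{y}\le r\,\norm{G^{1/2}x}\,\norm{G^{1/2}y}.
\]
In other words, $N=G^{1/2}(I+F)G^{1/2}$ with $\norm{F}\le r$. So $N$ is invertible, and for
$w=G^{1/2}x\ne0$ the number
\[
\zeta=\frac{(N^{-1}w,w)}{(G^{-1}w,w)}=\frac{((I+F)^{-1}x,x)}{(x,x)}
\]
satisfies $|\zeta-1|\le s:=r/(1-r)<1$. Hence $\operatorname{Re}\zeta>0$, and the power
series of the logarithm gives $|\ln\zeta|\le s/(1-s)=r/(1-2r)\le3\varepsilon$.
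\end{proof}

\begin{theorem}\label{th:main}
Let $\op{K},\op{K}_h$ satisfy Condition~\textup{\ref{cond}}, and let $p=2$ if the meshes are
locally symmetric and $p=1$ otherwise. There are constants $C,\delta>0$, depending only on
$\Omega$, $\op{T}_{h_0}$, and $C(\op{K})$, with the following property. If $h\le h_0/2$,
$\lambda\in W^2_\infty(\Omega)$, $\inf\lambda>0$, and
$h^p\norm{\lambda^{-\frac12}}_{W^2_\infty(\Omega)}\le\delta$, then $\op{S}_h$ has positive
definite symmetric part and
\[
d_\sigma(\op{G}_h^{-1},\op{S}_h)\le Ch^p\norm{\lambda^{-\frac12}}_{W^2_\infty(\Omega)} .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lma:algebra} on $(\op{V}_h,\ip{\cdot}{\cdot}_h)$ with $M=\op{L}_h$,
$A=\op{L}_{2h}\pi$, and $B=\op{L}_{2h}^*\pi$. Then $G=\op{G}_h$, and $N=\op{N}_h$
by~\eqref{eq:N}. Proposition~\ref{prop:factors} allows $\varepsilon=Ch^p\alpha$, which is at
most $1/5$ if $\delta=1/(5C)$.
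\end{proof}

For example, with $\lambda\equiv\beta$ on locally symmetric meshes, the spectral distance
is at most $Ch^2/\sqrt{\beta}$ as soon as $h^2\le\delta\sqrt{\beta}$.

\section{Variants of the estimate}\label{sec:variants}
The following observations are not needed for Theorem~\ref{th:main}. Condition~\ref{cond}
remains in force.

\paragraph{The $L^2$-inner product.}
The theorem also holds when $d_\sigma$ is computed with $\ip{\cdot}{\cdot}$. On
$(\op{V}_h,\ip{\cdot}{\cdot})$ take $M=\pi_h\op{L}|_{\op{V}_h}$, whose adjoint in this space
is $\pi_h\op{L}^*|_{\op{V}_h}$. By~\eqref{eq:onelevel} and Proposition~\ref{prop:factors},
Lemma~\ref{lma:algebra} applies with $\varepsilon=Ch^p\alpha$ to both pairs
$(A,B)=(\op{L}_h,\op{L}_h^*)$ and $(A,B)=(\op{L}_{2h}\pi,\op{L}_{2h}^*\pi)$. Thus
$\op{G}_h^{-1}$ and $\op{S}_h$ lie within spectral distance $3\varepsilon$ of one and the
same operator. Since $\ln(\zeta_1/\zeta_2)=\ln\zeta_1-\ln\zeta_2$ in the right half-plane,
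they lie within $6\varepsilon$ of each other.

\paragraph{The smallness condition on general meshes.}
For meshes that are not locally symmetric we have used $h\alpha\le\delta$, whereas the
statement in~\cite{DP} mentions the change of exponent only for the conclusion. If
$\lambda\ge\beta$, as in~\cite{DP}, the weaker condition $h^2\alpha\le\delta$ suffices, with
$\delta$ now depending on $\beta$. Indeed, terms of order $h$ enter
Proposition~\ref{prop:factors} only through the two uses of Lemma~\ref{lma:adjoint}. The
first contributes $Ch\norm{a}_{L^\infty}$. In the second, Lemma~\ref{lma:cubature} is applied
to functions $z=\op{L}u$ or $z=\op{L}^*u$, for which
$|z|_{H^1(\Omega)}^2=-\ip{\Delta z}{z}\le C\alpha\norm{a}_{L^\infty}\norm{u}^2$. We may
therefore take
\[
\varepsilon=C\left(h^2\alpha+h\,(\alpha\norm{a}_{L^\infty})^{1/2}\right)
\le C\min\left\{h\alpha,\ \delta+\delta^{1/2}\beta^{-1/4}\right\}
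\]
in Lemma~\ref{lma:algebra}.

\paragraph{The exponent $3/2$.}
For every initial triangulation, Theorem~\ref{th:main} holds with $p=3/2$. A vertex in the
interior of a triangle $T\in\op{T}_{h_0}$ has a symmetric hexagonal patch, so
$\Omega_h\cap T$ lies within distance $Ch$ of $\partial T$. Extend $\nabla z|_T$ to
$H^1(\mathbb{R}^2)$, apply the trace inequality on the lines parallel to each side of $T$,
and integrate across a strip of width $Ch$. This gives
$|z|_{H^1(\Omega_h)}\le Ch^{1/2}\norm{z}_{H^2(\Omega)}$. Hence Lemma~\ref{lma:cubature} holds
with $p=3/2$, and the rest of the proof is unchanged. The same exponent was found for
finite volume methods on piecewise almost symmetric meshes in~\cite{CLT2}.

\appendix
\section{The condition on the adjoint}\label{sec:example}
We show that the requirement on $\op{K}^*$ cannot be deleted from Condition~\ref{cond}.
Take any family of meshes as in Section~\ref{sec:notation}, for instance the locally
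symmetric three-line meshes of a square. Fix $g\in L^2(\Omega)$ and $0\ne\psi\in\op{X}$, and
let
\[
\op{K}u=\ip{u}{g}\psi,\qquad\op{K}_hv=\ip{v}{g}\op{I}_h\psi,\qquad\lambda\equiv1 .
\]
Then $\op{K}$ maps $L^2(\Omega)$ boundedly into $\op{X}$, and
$\norm{\op{K}v-\op{K}_hv}_{H^m(\Omega)}=O(h^{2-m})\norm{v}$ for $m=0,1$. So the hypotheses
printed in~\cite[Condition~2.1]{DP} hold for every $g$.

Suppose that $d_\sigma(\op{G}_h^{-1},\op{S}_h)=O(h^t)$ for some $t>0$, in either inner
product. The operators $\op{G}_h$, $\op{G}_h^{-1}$, and $\op{N}_h$ are uniformly bounded,
and the norm of an operator on a complex Hilbert space is at most twice its numerical
radius. It follows that $\op{S}_h-\op{G}_h^{-1}$, and with it
$\op{G}_h-\op{N}_h=\op{G}_h(\op{S}_h-\op{G}_h^{-1})\op{N}_h$, has norm $O(h^t)$. The function
$v=(\pi_h-\pi_{2h})g$ satisfies $\op{N}_hv=v$ and $\ip{v}{g}=\norm{v}^2$, whence
\[
\norm{v}^4\,\enorm{\op{I}_h\psi}_h^2=\ip{(\op{G}_h-\op{N}_h)v}{v}_h=O(h^t)\norm{v}^2 .
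\]
Since $\op{I}_h\psi\to\psi\ne0$, we get $\norm{(\pi_h-\pi_{2h})g}^2=O(h^t)$. Summing these
orthogonal increments over the finer levels gives
\begin{equation}\label{eq:rate}
\norm{g-\pi_hg}^2=O(h^t).
\end{equation}
Now choose $g=\sum_{j\ge2}v_j/j$, where $v_j\in\op{V}_{h_j}$ has unit norm and is
$L^2$-orthogonal to $\op{V}_{h_{j-1}}$. Then $\norm{g-\pi_{h_j}g}^2\ge1/(j+1)$ for $j\ge1$,
so~\eqref{eq:rate} fails for every $t>0$.

The boundary condition on $\op{K}^*u$ is needed as well. For $g\equiv1$ the operator
$\op{K}^*$ maps $L^2(\Omega)$ into $H^2(\Omega)$, but the triangles along $\partial\Omega$
give $\norm{g-\pi_hg}^2\ge ch$ with $c>0$, so~\eqref{eq:rate} fails for $t=2$.

\begin{thebibliography}{10}
\bibitem{ADG} H.~Antil, A.~Dr\u{a}g\u{a}nescu, and K.~Green,
\emph{A note on multigrid preconditioning for fractional PDE-constrained optimization
problems}, arXiv:2010.14600, 2020.

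\bibitem{BD} A.~T. Barker and A.~Dr\u{a}g\u{a}nescu,
\emph{Algebraic multigrid preconditioning of the Hessian in PDE-constrained optimization},
arXiv:2001.11533, 2020.

\bibitem{BS} S.~C. Brenner and L.~R. Scott,
\emph{The Mathematical Theory of Finite Element Methods}, 3rd ed., Springer, New York, 2008.

\bibitem{CLT1} P.~Chatzipantelidis, R.~D. Lazarov, and V.~Thom\'ee,
\emph{Some error estimates for the lumped mass finite element method for a parabolic
problem}, Math. Comp., 81 (2012), pp.~1--20.

\bibitem{CLT2} P.~Chatzipantelidis, R.~D. Lazarov, and V.~Thom\'ee,
\emph{Some error estimates for the finite volume element method for a parabolic problem},
arXiv:1208.3219, 2012.

\bibitem{D} A.~Dr\u{a}g\u{a}nescu,
\emph{Multigrid preconditioning of linear systems for semismooth Newton methods applied to
optimization problems constrained by smoothing operators}, arXiv:1106.0090, 2011.

\bibitem{DD} A.~Dr\u{a}g\u{a}nescu and T.~F. Dupont,
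\emph{Optimal order multilevel preconditioners for regularized ill-posed problems},
Math. Comp., 77 (2008), pp.~2001--2038.

\bibitem{DP} A.~Dr\u{a}g\u{a}nescu and C.~Petra,
\emph{Multigrid preconditioning of linear systems for interior point methods applied to a
class of box-constrained optimal control problems}, SIAM J. Numer. Anal., 50 (2012),
pp.~328--353. Statements and numbering refer to arXiv:1004.0382.

\bibitem{HV} M.~Hanke and C.~R. Vogel,
\emph{Two-level preconditioners for regularized inverse problems I: Theory},
Numer. Math., 83 (1999), pp.~385--402.

\bibitem{R} A.~Rieder,
\emph{A wavelet multilevel method for ill-posed problems stabilized by Tikhonov
regularization}, Numer. Math., 75 (1997), pp.~501--522.
\end{thebibliography}

\end{document}
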